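# DIVERGENCE AND CONVERGENCE OF A HYBRID SEED METHOD FOR SYSTEMS WITH MULTIPLE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method MHGMRES of Simoncini and Gallopoulos shares information among $s$ linear systems in two ways. It projects every residual using an $m$-dimensional Krylov subspace of the largest one, and it applies the resulting GMRES polynomial to all of them. We ask whether these two devices can safely be combined. In exact arithmetic, for symmetric positive definite matrices, we prove that either device alone gives convergence. Together they can diverge exponentially, for every $m\ge2$ and $s\ge3$, with condition numbers bounded independently of $m$ and $s$. If only the symmetric part of the matrix is positive definite, divergence can occur for every $m$ and $s$. We also show that a variant without the projection has, on symmetric positive definite systems, exactly the worst-case asymptotic factor of GMRES($m$), whatever the number of right-hand sides.

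**Key words.** multiple right-hand sides, seed method, hybrid GMRES, Richardson iteration, divergence, Chebyshev polynomial

**AMS subject classifications.** 65F10, 41A10

## 1. Introduction.

Consider the linear systems
$$AX=B, \tag{1}$$
where $A$ is a real nonsingular matrix of order $n$ and $B=[b_1,\dots,b_s]$. Seed methods build a Krylov subspace for one system and let the others profit from it. Each cycle of MHGMRES [10] takes the largest residual as the seed and runs $m$ steps of GMRES on it. It then projects all residuals using that subspace, and applies the seed's GMRES polynomial $p$ to all of them by Richardson iteration. Our question is whether this combination converges when $A$ is so well behaved that GMRES($m$) converges for every right-hand side.

The discussion after [10, Corollary 3.3] suggests that it does. It asserts, on the basis of [3], that $\|p(A)\|<1$ whenever the symmetric part of $A$ is definite. However, [3] controls $p(A)$ only on the seed. For $A=\mathrm{diag}(1,3)$, $m=1$, and a seed near $(1,0)^T$, the norm is near 2. That a GMRES polynomial may be unsuitable for reuse is well known, and remedies appear in [4], [8], [14]. This leaves our question open, because an amplified residual eventually becomes the seed and the next polynomial responds to it.

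For one symmetric positive definite (SPD) system, such feedback is known to be effective. Raydan and Svaiter [9] proved convergence when each steepest descent step is used twice. Fletcher's limited memory method [6], which uses $m$ Ritz values with a delay, converges R-linearly; see Curtis and Guo [2] and, without their nondegeneracy assumptions, Yang and Yuan [13]. Yang and Yuan [12] also found the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$ for the degree-one Barzilai–Borwein method, where $\kappa$ is the condition number. For several right-hand sides, Chan and Wan [1] analyzed seed projections without a Richardson phase, and Embree et al. [4] analyzed the reuse of one polynomial that approximates the inverse. We know of no earlier result that decides convergence when projections and changing seed polynomials interact.

We show that MHGMRES can diverge even for SPD matrices, provided $m\ge2$ and $s\ge3$. Removing the projection restores convergence for every SPD matrix, although the projection is the one operation that never increases a residual. If, in addition, all residuals receive the same power of $p$, we can determine the exact worst-case asymptotic factor, and it does not depend on $s$. We do not settle whether the unmodified method can diverge for SPD matrices when $s=2$, or when $m=1$ and $s>1$.

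Section 2 describes the iterations and collects known facts. Divergence is proved in §3 and convergence in §4. Section 5 shows that $\kappa=2$ is the threshold for transient growth, and §6 contains concluding remarks.

## 2. The method and some existing results.

We assume exact arithmetic and a zero stopping tolerance. Norms are Euclidean. The residual block is $R=[r_1,\dots,r_s]$, its value after $k$ cycles is $R^{(k)}$, and $\|R\|_{\max}=\max_j\|r_j\|$. Since $X^{(0)}=0$ gives $R^{(0)}=B$, the initial residuals may be prescribed freely.

### 2.1. Description of the iterations.

Let $r_\sigma$ be a column of largest norm, with ties broken arbitrarily. Let $\Pi$ be the orthogonal projector onto $AK_m(A,r_\sigma)$, where $K_m(A,r)=\mathrm{span}\{r,\dots,A^{m-1}r\}$. The GMRES polynomial $p$ of $r_\sigma$ is the polynomial of least degree with $p(0)=1$ and $p(A)r_\sigma=(I-\Pi)r_\sigma$.

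Since $AK_m\subset K_{m+1}$, the least squares problems of [10, §3.1] replace each $r_j$ by $(I-\Pi)r_j$. A cycle of MHGMRES is therefore
$$r_j\leftarrow p(A)(I-\Pi)r_j,\qquad j=1,\dots,s. \tag{2}$$
In particular, the seed is multiplied by $p(A)^2$.

We compare (2) with two variants that use the same seed rule. The first omits the projection of the nonseed residuals:
$$r_\sigma\leftarrow p(A)^2r_\sigma,\qquad r_j\leftarrow p(A)r_j\quad(j\ne\sigma). \tag{3}$$
The second treats all columns alike, with a fixed integer $d\ge1$:
$$R\leftarrow p(A)^dR. \tag{4}$$
For $s=1$, iterations (2), (3), and (4) with $d=2$ coincide. This is the method HGMRES of [10].

We shall identify GMRES polynomials as follows. Suppose that $\deg f\le m$, $f(0)=1$, and
$$0\ne f(A)r\perp AK_m(A,r). \tag{5}$$
Then $f(A)r$ is the GMRES residual of $r$. Because it is nonzero, $r,\dots,A^mr$ are independent, and so $f$ is the GMRES polynomial.

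### 2.2. Symmetric positive definite matrices.

Let $A$ be SPD with spectrum in $[a,b]$, where $0<a<b$. Put $\kappa=b/a$ and
$$\epsilon_m=1\Big/T_m\!\left(\frac{\kappa+1}{\kappa-1}\right),$$
where $T_m$ is the Chebyshev polynomial. The GMRES polynomial of $r$ satisfies $\|p(A)r\|\le\epsilon_m\|r\|$.

Let $Y$ be the set of eigenvalues on which $r$ has nonzero components. If $|Y|\le m$, the zeros of $p$ are the points of $Y$. Otherwise $p$ is the orthogonal polynomial of degree $m$ for a positive measure supported on $Y$. Its zeros are then simple, lie strictly between $\min Y$ and $\max Y$, and are separated by points of $Y$ [11, Chapter 3].

Note that the projection alone, $R\leftarrow(I-\Pi)R$, always converges. No column grows, and each seed is reduced by the factor $\epsilon_m$. As long as the largest norm exceeds $\epsilon_m\|R^{(k)}\|_{\max}$, the seed is a column not yet used since cycle $k$. Hence
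$$\|R^{(k+s)}\|_{\max}\le\epsilon_m\|R^{(k)}\|_{\max}. \tag{6}$$

The next lemma uses weights familiar from the worst-case analysis of conjugate gradients [7].

**LEMMA 2.1.** *Let $p(0)=1$, and let $p$ have degree $m$ and zeros $\theta_i$, where $0<x_1<\theta_1<x_2<\dots<\theta_m<x_{m+1}$. Put*
$$\ell_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i},\qquad a_i=\big(\ell_i/p(x_i)\big)^{1/2}.$$
*The numbers $\ell_ip(x_i)$ are positive and sum to 1. If $u_i$ are orthonormal eigenvectors of a symmetric $A$ for the eigenvalues $x_i$, then $r=\sum a_iu_i$ has GMRES polynomial $p$. Moreover, if $t=\sum\rho_ia_iu_i+t^\perp$ with $t^\perp$ orthogonal to every $u_i$, then the projector of the seed $r$ satisfies*
$$(I-\Pi)t=\Big(\sum_i\ell_i\rho_i\Big)p(A)r+t^\perp. \tag{7}$$

*Proof.* Both $\ell_i$ and $p(x_i)$ have sign $(-1)^{i-1}$. For $\deg f\le m$, Lagrange interpolation gives
$$\langle p(A)r,f(A)r\rangle=\sum\ell_if(x_i)=f(0).$$
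This proves (5) for $p$, and also $\|p(A)r\|^2=\sum\ell_ip(x_i)=1$. Thus the unit vector $p(A)r$ spans the orthogonal complement of $AK_m(A,r)$ in $\mathrm{span}\{u_i\}$. Finally, $\langle t,p(A)r\rangle=\sum\ell_i\rho_i$. □

## 3. Divergence of MHGMRES.

### 3.1. Symmetric matrices.

For SPD matrices, the Richardson phase always damps the component of the smallest eigenvalue, but the projection can replenish it. In the construction below, two columns pass residual from a close pair of large eigenvalues down to the small ones. A third column supplies a polynomial that amplifies the large components again.

**THEOREM 3.1.** *Let $m\ge2$ and $s\ge3$. There are an SPD matrix $A$ of order $2m+s$ with spectrum in $[1,\,2\cdot10^{12}]$, a matrix $B$ of rank $s$, and a number $c\ge2^m$ for which MHGMRES gives*
$$\|R^{(2k)}\|_{\max}=c^k\|R^{(0)}\|_{\max},\qquad k\ge0.$$
*The largest residual is unique in every cycle.*

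*Proof.* **Step 1: two polynomials.** Let $C_k(x)=T_k((5-x)/4)/T_k(5/4)$. This polynomial has $C_k(0)=1$ and $k$ zeros in $(1,9)$, which separate its $k+1$ extremal points in $[1,9]$. Since $T_k(5/4)=(2^k+2^{-k})/2$, its maximum modulus on $[1,9]$ lies between $2^{-k}$ and $2^{1-k}$. Put
$$\mu=10^5,\qquad \tau=10^7,\qquad \Lambda=\tau\mu,\qquad \eta=5^{-m},$$
$$p(x)=C_{m-1}(x)(1-x/\Lambda),\qquad q(x)=C_m(x/\mu),\qquad h=|q|\,p^2.$$
These will be the GMRES polynomials of alternate cycles.

At the extremal points of $C_{m-1}$ we have $h\ge4^{1-m}(1-9/\Lambda)^2(1-9/\mu)^m>\eta$. For $1\le i\le m-1$ we can therefore choose $\lambda_i$ with $h(\lambda_i)=\eta$ between the $i$th extremal point and the $i$th zero of $C_{m-1}$.

On $[0.9\Lambda,1.1\Lambda]$, the factored forms give
$$|C_{m-1}|\ge(\Lambda/11)^{m-1},\qquad(\tau/11)^m\le|q|\le(1.1\tau)^m. \tag{8}$$
Hence $h\ge\eta$ at $\Lambda(1\pm\delta)$, where $\delta=(2.2/\tau)^{m/2}(11/\Lambda)^{m-1}<0.1$. Choose $\lambda_m\in[\Lambda(1-\delta),\Lambda)$ with $h(\lambda_m)=\eta$. Let $\lambda^+\le\Lambda(1+\delta)$ be the first point to the right of $\Lambda$ at which $h=\eta$.

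**Step 2: a double eigenvalue.** For $\xi\in[\Lambda,\lambda^+]$, define
$$\ell(\xi)=\prod_{i=1}^m\frac{\lambda_i}{\lambda_i-\xi},\qquad \chi(\xi)=\big(h(\xi)/\eta\big)^2\in[0,1].$$
Then
$$|\ell(\xi)|^{-1}\le(1.1\Lambda)^{m-1}\,3\delta\le12.1^m(2.2/\tau)^{m/2}\le176^{-m}. \tag{9}$$

Consider the continuous function $\chi/|p|-|1-\ell(1-\chi)|$ on $(\Lambda,\lambda^+]$. As $\xi\downarrow\Lambda$, it tends to $-|1-\ell(\Lambda)|<0$. At $\lambda^+$ it equals $1/|p|-1$, which is positive because $p^2=\eta/|q|<1$ there. So it has a zero $\xi\in(\Lambda,\lambda^+)$, which we fix. Write $\lambda_{m+1}=\xi$ and $\ell=\ell(\xi)$. Define $\phi\in(0,\pi/2)$, $\gamma>0$, and $c$ by
$$\cos\phi=\frac{h(\xi)}{\eta},\qquad \gamma^2=\frac{\cos^2\phi}{|p(\xi)|}=|1-\ell\sin^2\phi|,\qquad c=\eta\gamma. \tag{10}$$

The points $\lambda_1,\dots,\lambda_{m+1}$ interlace the zeros of $p$. Lemma 2.1 applies with $\ell_{m+1}=\ell$, and gives $|\ell p(\xi)|<1$. By (10),
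$$\gamma^2\ge|\ell|-1-\gamma^2|\ell p(\xi)|\ge|\ell|-1-\gamma^2.$$
Together with (9), this yields $\gamma^2\ge(176^m-1)/2\ge100^m$. On the other hand, (8) and (10) give
$$c^2=h(\xi)^{3/2}|q(\xi)|^{1/2}\le(1.1\tau/125)^{m/2}.$$
Consequently
$$\gamma\ge10^m,\qquad 2^m\le c\le18^m. \tag{11}$$

**Step 3: the matrix and the residuals.** On $[\mu,9\mu]$ we have $|p|\ge10^{4(m-1)}\ge100^m$. Thus $|p|q^2\ge25^m>c$ at the $m+1$ extremal points of $q$. We can therefore choose $\mu_1,\dots,\mu_{m+1}\in[\mu,9\mu]$, interlacing the zeros of $q$, such that
$$|p(\mu_i)|\,q(\mu_i)^2=c. \tag{12}$$

Take $s=3$ for the moment, and let
$$A=\mathrm{diag}(\lambda_1,\dots,\lambda_m,\xi,\xi)\oplus\mathrm{diag}(\mu_1,\dots,\mu_{m+1}).$$
Let $a_i$ be the coefficients of Lemma 2.1 for $p$ and the points $\lambda_i$. Call a triple $(r,t,w)$ *admissible* if
$$r=\sum_{i=1}^{m+1}a_iu_i,\qquad t=\rho\Big(\sum_{i=1}^ma_iu_i+a_{m+1}\cos\phi\;u'\Big),\qquad\|w\|=\tfrac12\|r\|,$$
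where the following hold.

- The $u_i$ are unit eigenvectors for the $\lambda_i$, and $|\rho|=1/\gamma$.
- $u'=\cos\phi\,u_{m+1}+\sin\phi\,u^\perp$, where $u^\perp$ is a unit eigenvector for $\xi$ orthogonal to $u_{m+1}$.
- $p(A)w$ is a multiple of a vector given by Lemma 2.1 for $q$ and the points $\mu_i$.

Such triples exist and are linearly independent. We show that two cycles map an admissible triple to $c$ times another one, with the first two columns exchanged. Since the iteration is homogeneous, this proves the theorem for $s=3$.

**Step 4: two cycles.** The first seed is $r$, with polynomial $p$. For the column $t$, the coefficient in (7) is
$$g=\rho(1-\ell\sin^2\phi),$$
and $|g|=\gamma$ by (10). The projection leaves $w$ unchanged, so the new first and third columns are $p(A)^2r$ and $p(A)w$.

Suppose that $p(A)w$ is the second seed; we check this below. Its polynomial is $q$, and its projection leaves the other two columns unchanged. After the second cycle, the columns are
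$$r''=q(A)p(A)^2r,\qquad t''=g\,r''+q(\xi)p(\xi)\rho\,a_{m+1}\cos\phi\sin\phi\;u^\perp,\qquad w''=q(A)^2p(A)w.$$

For $i\le m$, the coefficient of $u_i$ in $t''$ has modulus $\gamma\eta a_i=ca_i$. The coefficient of $u_{m+1}$ has modulus $\gamma h(\xi)a_{m+1}=ca_{m+1}\cos\phi$. By (10), the coefficient of $u^\perp$ has modulus
$$\frac{\eta\cos^2\phi}{\gamma|p(\xi)|}\,a_{m+1}\sin\phi=ca_{m+1}\sin\phi.$$
Thus $t''=c\sum a_i\hat u_i$ with unit eigenvectors $\hat u_i$. Here $\hat u_{m+1}$ makes the angle $\phi$ with one of the vectors $\pm u_{m+1}$, which we call $\hat u'$. Deleting the $u^\perp$ component of $t''$ and dividing by $g$ gives
$$r''=\frac cg\Big(\sum_{i=1}^ma_i\hat u_i+a_{m+1}\cos\phi\;\hat u'\Big).$$
By (12), each component of $w''$ is $\pm c$ times that of $w$. Therefore $(t'',r'',w'')/c$ is admissible.

It remains to check the second seed. We have $\|r''\|\le\|t''\|=c\|r\|$, and $|q(\lambda_i)|\ge0.9^m$ for all $i$. So after the first cycle, the first two columns have norms at most $0.9^{-m}c\|r\|$. By (12), $|p(\mu_i)|\ge4^{m-1}c$. Hence
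$$\|p(A)w\|\ge\tfrac12\,4^{m-1}c\|r\|>0.9^{-m}c\|r\|,$$
as required.

For $s>3$, append $I_{s-3}$ to $A$ and use small multiples of the new coordinate vectors as the remaining columns. The projections do not affect them, and $p(1),q(1)\in(0,1)$. They never become seeds. □

The constants were chosen to make one estimate work for all $m$, and much smaller ones suffice in particular cases. As an illustration with rounded values, take $m=2$ and
$$p=(1-x/10)(1-x/20000),\qquad q=(1-x/200)(1-x/500),\qquad\eta=h(1).$$
The same construction gives $\lambda_1=1$, $\lambda_2\approx19999.856$, $\xi\approx20000.055$, and $c\approx1.59$. The points $\mu_i$ lie in $(50,200)$, $(350,500)$, and $(500,1000)$. This matrix has order 7 and condition number about $2\cdot10^4$.

Note that the seed choices are strict and that no seed is solved exactly. By continuity, growth by any prescribed finite factor therefore occurs on an open set of pairs $(A,B)$. We do not claim that unbounded growth occurs on an open set.

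### 3.2. Matrices with positive definite symmetric part.

In the nonsymmetric setting of [10], no choice of $m$ and $s$ is safe.

**THEOREM 3.2.** *For every $m\ge1$ and $s\ge1$, there are a matrix $A$ with $A+A^T$ positive definite and a matrix $B$ for which the largest residual of MHGMRES grows geometrically.*

*Proof.* It suffices to treat $s=1$, since further columns can be appended as in the previous proof. For large $K$, put
$$\omega(x)=\prod_{l=1}^{m-1}\Big(1-\frac{x}{lK}\Big),\qquad p_1=(1-x/3)\,\omega,\qquad p_2=(1-x/6)\,\omega.$$
The polynomials $f_0=x\omega$ and $f_l=x\omega/(x-lK)$, $1\le l<m$, form a basis of the polynomials of degree at most $m$ that vanish at 0. For a vector $y$, set $y'=p_1(A)^2y$, and let $\Psi(y)\in\mathbb R^{2m}$ consist of the pairs
$$\Psi_l(y)=\big(\langle p_1(A)y,f_l(A)y\rangle,\ \langle p_2(A)y',f_l(A)y'\rangle\big),\qquad0\le l<m.$$
We shall find $c>1$, a matrix $A$, and $r\ne0$ such that
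$$p_1(A)^2p_2(A)^2=-cI,\qquad\Psi(r)=0. \tag{13}$$
By (5), two cycles then map $r$ to $-cr$.

The map $\Psi$ is quadratic and is additive over orthogonal direct sums. It is therefore enough to find blocks that satisfy the first equation of (13), have positive definite symmetric part, and carry finitely many vectors whose values of $\Psi$ positively span $\mathbb R^{2m}$. A nontrivial nonnegative combination of these values vanishes. Taking one copy of the appropriate block for each vector, and scaling the vectors by the square roots of the coefficients, gives (13). Each block may have its own inner product, since it can then be written in an orthonormal basis.

**The first block.** Give $\mathbb R^4$ the inner product with matrix $D=\mathrm{diag}(1,2,7,7)$, and let
$$A_0=\begin{pmatrix}0&4&0&14\\-2&4&0&14\\0&0&0&9\\-2&4&-9&14\end{pmatrix}.$$
Its characteristic polynomial is $(x-3)^2(x-6)^2+18^2$, whose zeros are simple and have positive real parts. With $v=A_0y$ we have $\langle A_0y,y\rangle=v_1^2/2$. Put $v'=(A_0-3I)^2v$. When $\omega$ is replaced by 1, the entries of $\Psi_0(y)$ are positive multiples of
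$$\tfrac12v_1^2-2v_2^2-7v_3^2-7v_4^2\qquad\text{and}\qquad2v_1'^2-2v_2'^2-7v_3'^2-7v_4'^2.$$
Table 1 gives a value in each open quadrant. These four values positively span $\mathbb R^2$.

TABLE 1. *Signs of $\Psi_0$ on the first block.*

| $v$ | $v'$ | signs |
|---|---|---|
| $(13,0,-1,3)$ | $(279,234,54,-36)$ | $(+,+)$ |
| $(1,0,0,0)$ | $(-27,-24,-18,-24)$ | $(+,-)$ |
| $(0,2,3,2)$ | $(54,0,0,0)$ | $(-,+)$ |
| $(0,1,0,0)$ | $(48,49,36,40)$ | $(-,-)$ |

Add to $D$ a small positive multiple of the positive definite solution $G$ of $A_0^TG+GA_0=I$. The signs persist, and now $\langle A_0y,y\rangle>0$ for $y\neq0$.

Next, keep the eigenvectors of $A_0$ and move each eigenvalue to the nearby root of $(p_1p_2)^2=-c$. For a fixed $c>1$ close to 1 and all large $K$, the resulting real block retains both properties. As $K\to\infty$, its values of $\Psi_0$ converge to points in the four open quadrants, and $\Psi_l\to0$ for $l\ge1$.

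**The remaining blocks.** Fix $1\le l<m$ and write $x=lK+z$. As $K\to\infty$, uniformly for bounded $z$,
$$f_0\to\beta_lz,\qquad p_1\to-\beta_lz/3,\qquad p_2\to-\beta_lz/6,\qquad f_l\to\beta_l,\qquad f_j\to0\quad(j\ne0,l).$$
Here $\beta_l=lK\omega'(lK)$ is nonzero and independent of $K$.

On Euclidean $\mathbb R^4$, define $Ne_i=e_{i+1}$ for $i\le3$ and $Ne_4=-ce_1$, so that $N^4=-cI$. Moving eigenvalues as before produces a real block
$$A_l=lKI+(\sqrt{18}/\beta_l)N+o(1)$$
that satisfies the first equation of (13). Its symmetric part is positive definite for large $K$.

On this block, $\Psi_0$ converges and $\Psi_j\to0$ for $j\ne0,l$. Up to a fixed nonzero factor in each entry, $\Psi_l(y)$ tends to $(\langle Ny,y\rangle,\langle N^3y,N^2y\rangle)$. The vectors $e_1\pm e_2$ and $e_2\pm e_3$ give $\pm(1,1)$ and $\pm(1,c^2)$, which positively span $\mathbb R^2$.

The $4m$ limiting values of $\Psi$ positively span $\mathbb R^{2m}$. Indeed, to reach a given target, first match each pair $l\ge1$ using $A_l$, and then match pair 0 using the first block. Positive spanning persists under small perturbations, so it holds for all large $K$. □

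## 4. Convergence without the projection.

In this section $A$ is SPD with spectrum in $[a,b]$. For a run of (3) or (4), let
$$\varrho=\limsup_{k\to\infty}\|R^{(k)}\|_{\max}^{1/k}.$$
We first replace the run by a stationary one, and then solve an extremal problem for the average distribution of the polynomial zeros.

### 4.1. Reduction to a stationary run.

The use of invariant measures below follows Yang and Yuan [12], who treat one residual and polynomials of degree one.

**LEMMA 4.1.** *Suppose that $\varrho>0$. There are a set $S$ of eigenvalues of $A$, a real number $L\ge\log\varrho$, and a random polynomial $P$ of degree $m$ with $P(0)=1$, having the following properties.*

(i) *Almost surely, the zeros of $P$ are simple and lie in the open intervals between consecutive points of $S$, at most one in each.*

(ii) *For each $x\in S$, $\mathbb E[\,e_x\log|P(x)|\,]=L$. Here $e_x=d$ for iteration (4), and $e_x$ is a random variable with values in $\{1,2\}$ for iteration (3).*

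*Proof.* Assume that $A=\mathrm{diag}(\lambda_i)$. Let $Z$ be the compact set of triples $z=(R,\sigma,p)$ such that
$$\|R\|_{\max}=\|r_\sigma\|=1,\qquad p(x)=\prod_{i=1}^m(1-\alpha_ix),\quad\alpha_i\in\{0\}\cup[1/b,1/a],$$
and $p(A)r_\sigma\perp A^jr_\sigma$ for $1\le j\le m$. Let $U(z)$ be the block given by (3) or (4), and put $\Gamma(z)=\|U(z)\|_{\max}$. Both are continuous.

The sequences $(z_k)$ in $Z$ that satisfy $\Gamma(z_k)R(z_{k+1})=U(z_k)$ for all $k$ form a compact, shift-invariant set. The normalized run belongs to this set. Average point masses along its shifts, over lengths that realize $\varrho$, and take a weak limit. The limit is shift-invariant. Since $\log\Gamma$ is upper semicontinuous and bounded above, the limit satisfies $\mathbb E\log\Gamma(z_0)\ge\log\varrho$. Pass to an ergodic component for which
$$L:=\mathbb E\log\Gamma(z_0)\ge\log\varrho.$$
In particular, $\Gamma>0$ almost surely.

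The set of positions of the nonzero entries of $R(z_k)$ can then only shrink as $k$ increases. By stationarity and ergodicity, it is almost surely a fixed set $\mathcal I$. Let $S=\{\lambda_i:(i,j)\in\mathcal I\text{ for some }j\}$, and let $P$ be the polynomial of $z_0$.

No entry is annihilated, so $P$ has no zero in $S$. Thus (5) holds for the seed, which must have components on more than $m$ distinct eigenvalues. These all belong to $S$, and (i) follows from §2.2.

Fix $(i,j)\in\mathcal I$, and let $e_j(z)$ be the power of $p$ applied to column $j$. Then
$$\frac1k\log\left|\frac{R_{ij}(z_k)}{R_{ij}(z_0)}\right|=\frac1k\sum_{l=0}^{k-1}\big(e_j(z_l)\log|p_l(\lambda_i)|-\log\Gamma(z_l)\big),$$
where $p_l$ is the polynomial of $z_l$. By stationarity, the left side tends to zero in probability. The summands have integrable positive parts. By the ergodic theorem, the right side therefore tends almost surely to $\mathbb E[e_j\log|P(\lambda_i)|]-L$. This proves (ii). □

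### 4.2. An extremal problem.

The averaged zeros in Lemma 4.1 have mass at most one between consecutive points of $S$. We show that this constraint alone implies the Chebyshev bound. The proof is motivated by the conformal maps onto comb domains surveyed in [5], but uses no result about them.

**LEMMA 4.2.** *Let $a\le x_0<\dots<x_N\le b$. Let $\nu$ be a positive measure of mass $m$ on the union of the intervals $(x_{j-1},x_j)$, giving mass $\nu_j\le1$ to each. If*
$$\int\log|1-x_i/\theta|\,d\nu(\theta)\ge L,\qquad i=0,\dots,N,$$
*then $L\le\log\epsilon_m$.*

*Proof.* On each interval, $\log|1-x_i/\theta|$ is a concave function of $1/\theta$. By Jensen's inequality, we may assume that the mass $\nu_j$ is concentrated at one point $\theta_j\in(x_{j-1},x_j)$. In the upper half-plane, define
$$F(z)=\sum_{j=1}^N\nu_j\log(1-z/\theta_j)-L=U(z)-iV(z),$$
with arguments in $[-\pi,0]$. Then $0\le V\le m\pi$. The boundary values satisfy
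$$U(x_j)\ge0,\qquad V(x_j)=v_j:=\pi(\nu_1+\dots+\nu_j).$$
Here $v_0=0$, $v_N=m\pi$, and consecutive levels $v_j$ differ by at most $\pi$.

We first claim that
$$\operatorname{Im}z>0\ \text{ and }\ V(z)=v_j\quad\Longrightarrow\quad U(z)>0. \tag{14}$$
Let $\psi=\arg(z-x_j)\in(0,\pi)$. The numbers $w_l=(z-\theta_l)/(x_j-\theta_l)$ lie on the line $1+e^{i\psi}\mathbb R$. Their arguments $\phi_l$ are nonzero and lie in $(\psi-\pi,\psi)$, and
$$\log|w_l|=\log\sin\psi-\log\sin(\psi-\phi_l).$$
The right side is a strictly convex function of $\phi_l$ that vanishes at 0. Now $F(z)-F(x_j)=\sum\nu_l\log w_l$, so $V(z)=v_j$ means that $\sum\nu_l\phi_l=0$. Convexity gives $U(z)>U(x_j)\ge0$, which proves (14).

Let
$$G(w)=\operatorname{arccosh}\frac{|w-1|+|w+1|}{2}$$
be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. It is harmonic off $[-1,1]$, vanishes on that interval, and satisfies $G(w)\ge\log|w|$. The identity
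$$(|w-1|+|w+1|)^2=2|w|^2+2+2|w^2-1|$$
shows that, for fixed $u$, $G(e^{u+i\phi})$ is a nondecreasing function of the distance from $\phi$ to $\pi\mathbb Z$.

Put $\Delta(z)=\min_j|V(z)-v_j|$, which is at most $\pi/2$. Define
$$W(z)=G\big(e^{U(z)+i\Delta(z)}\big),$$
and extend it to the lower half-plane by $W(\bar z)=W(z)$. We show that $W$ is superharmonic on $\mathbb C\setminus[a,b]$.

Near a point $z_0$ of the open upper half-plane, $W$ is the minimum of the functions $G(e^{F+iv_j})$ over the one or two distinct levels nearest to $V(z_0)$. For these levels, $|V(z_0)-v_j|\le\pi/2$. Hence $e^{F(z_0)+iv_j}$ could lie in $[-1,1]$ only if $V(z_0)=v_j$ and $U(z_0)\le0$, which (14) excludes. So $W$ is locally a minimum of harmonic functions. The lower half-plane follows by symmetry.

Near a real point $x<a$, the function $F$ continues analytically and is real on the axis. Since $U(x)>U(x_0)\ge0$, the function $W=G(e^F)$ is harmonic there. For $x>b$, the same argument applies to $F+im\pi$, because $U(x)>U(x_N)\ge0$.

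Now $W\ge0$ everywhere, and $W\ge U=m\log|z|+O(1)$ at infinity. Hence
$$W(z)-m\,G\Big(\frac{2z-a-b}{b-a}\Big)$$
is superharmonic and bounded below on $\mathbb C\setminus[a,b]$, and its lower limits on $[a,b]$ are nonnegative. By the minimum principle it is nonnegative; the lower bound makes the point at infinity removable. At $z=0$ we obtain
$$G(e^{-L})\ge m\operatorname{arccosh}\frac{b+a}{b-a}>0.$$
This says that $e^{-L}\ge1/\epsilon_m$. □

### 4.3. Convergence factors.

**THEOREM 4.3.** *Let $A$ be SPD with spectrum in $[a,b]$, and let $m$, $s$, and $B$ be arbitrary.*

(i) *Iteration (3) converges, with $\varrho\le(1-1/\kappa)^m$.*

(ii) *Iteration (4) converges, with $\varrho\le\epsilon_m^d$. For every $m,s,d,a,b$, equality holds for some such $A$ and $B$.*

*Proof.* We may assume that $\varrho>0$ and apply Lemma 4.1.

For (i), take $x=\min S$. All zeros of $P$ lie in $(x,b)$, so $0<P(x)\le(1-a/b)^m$. Since $e_x\ge1$, we obtain $L\le m\log(1-1/\kappa)$.

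For (ii), let $\nu$ be the expected counting measure of the zeros of $P$. It satisfies the hypotheses of Lemma 4.2 on $S$, with $L/d$ in place of $L$. Hence $\log\varrho\le L\le d\log\epsilon_m$.

For equality, let $p$ be the Chebyshev polynomial of degree $m$ for $[a,b]$, normalized by $p(0)=1$. Apply Lemma 2.1 at its $m+1$ extremal points, and put each column in a separate orthogonal copy of the resulting example. Every seed then has polynomial $p$, and each cycle multiplies every component by $\pm\epsilon_m^d$. □

For $d=1$, the seed simply takes its GMRES residual, and each other system needs only $m$ Richardson steps. Thus one Arnoldi process per cycle gives all $s$ systems the worst-case asymptotic factor of $s$ separate runs of GMRES($m$).

**COROLLARY 4.4.** *Let $A$ be SPD. If $s=1$, MHGMRES converges with worst-case factor $\epsilon_m^2$. It also converges for any $s$ if the spaces $K_n(A,r_j^{(0)})$ are mutually orthogonal.*

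*Proof.* In the first case, (2) is (4) with $d=2$. In the second, the columns remain in their orthogonal invariant subspaces, so (2) is (3). □

Note that MHGMRES was designed for right-hand sides that share spectral information. For SPD matrices, Corollary 4.4 shows that such overlap is also necessary for it to diverge.

## 5. Transient growth.

Theorem 4.3 is asymptotic. The next result shows that its factors do not extend to bounds with constants independent of $s$, and locates the threshold for transient growth.

**THEOREM 5.1.** *Consider any of the iterations (2), (3), and (4).*

(i) *If $A$ is SPD and $\kappa\le2$, no residual norm ever increases, and (6) holds.*

(ii) *Let $\kappa>2$, and let $m$ be sufficiently large in terms of $\kappa$. For every $s\ge2$, there are an SPD matrix with spectrum in $[1,\kappa]$ and orthonormal right-hand sides for which $\|R^{(s-1)}\|_{\max}\ge2^{s-2}$.*

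*Proof.* If $b\le2a$, then $|1-x/\theta|\le1$ for $x,\theta\in[a,b]$. Hence $\|p(A)\|\le1$, and the argument for (6) applies.

For (ii), choose $\alpha>1$ and $\beta$ with $2\alpha<\beta<\kappa$. Put $\xi_j=\beta+j(\kappa-\beta)/s$. Give column $j$ its own orthogonal invariant subspace, with eigenvalue $\xi_j$ and $m-1$ eigenvalues in $[1,\alpha]$. Take all $ms$ eigenvalues distinct. Let all $m$ components of the column be nonzero, with the one at $\xi_j$ at least $1/2$.

Each seed is solved exactly, and the zeros of its polynomial are its $m$ eigenvalues. After $s-1$ cycles, one column $j$ remains. Each cycle has multiplied its component at $\xi_j$ by a positive integer power of $p(\xi_j)$, the same power in every cycle. The product of these values of $|p(\xi_j)|$ is at least
$$\Big(\frac\beta\alpha-1\Big)^{(m-1)(s-1)}\prod_{i\ne j}\frac{|\xi_i-\xi_j|}{\kappa}\ \ge\ \left[\Big(\frac\beta\alpha-1\Big)^{m-1}\frac{\kappa-\beta}{4e\kappa}\right]^{s-1}.$$
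Here we used $(j-1)!\,(s-j)!\ge\big((s-1)/(2e)\big)^{s-1}$ and $s-1\ge s/2$. Since $\beta/\alpha>2$, the bracket is at least 2 for all large $m$. □

## 6. Conclusions.

For SPD matrices, each of the two sharing mechanisms of MHGMRES converges by itself. Their combination can diverge for all $m\ge2$ and $s\ge3$, and a longer restart does not remove the failure. Sharing only the polynomial, as in (4), gives the sharp Chebyshev factor for any number of systems, although large transients remain possible. These are worst-case statements in exact arithmetic, and they do not conflict with the favorable experiments in [10].

Several questions remain. For SPD matrices, the cases $s=2$ and $m=1$, $s>1$ of (2) are open. The smallest condition number that permits divergence is unknown; it is at least 2 by Theorem 5.1. Finally, the example proving sharpness in Theorem 4.3 gives the factor $\epsilon_m^{1+1/s}$ under iteration (3), and we do not know whether this is the worst case.
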